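# Regret Matching in Population Network Games: Persistent Heterogeneity and Tight Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Do agents who use the same learning rule and face the same payoffs eventually behave alike? For population network games, Hu et al. derived a $t^{-2}$ decay law for the variance of time-averaged regrets. They remarked that it extends to regret matching (RM), RM⁺ and predictive RM⁺. We determine the worst-case order in $t$ for these three algorithms, run in discrete time with simultaneous updates and expected payoffs. For RM it is $\Theta(1/t)$, attained in a two-population zero-sum game: rock-paper-scissors with many redundant actions. For RM⁺ and predictive RM⁺, the variance need not vanish at all in general-sum games, and its worst-case order for clipped regrets is $\Theta(1/t)$. Each lower bound uses one fixed game and a population split into two cohorts. In the RM and RM⁺ examples, the cohorts play almost disjoint policies in every round.

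## I. Introduction

Regret matching [2] and its refinements RM⁺ [3] and predictive RM⁺ (PRM⁺) [4] are among the most widely used algorithms for learning in games. When a large population runs one of them, it is convenient to replace the population by one representative agent. This is justified only if initial differences between agents die out.

For smooth fictitious play they do [5], and the variance of beliefs decays as $t^{-2}$ [6]. Building on the master equation of Wang et al. [7], Hu et al. [1, Theorem 3] derived the same law for time-averaged regrets in a continuous-time model. They concluded that the agents of each population reach a common policy. At the end of their Section IV, they state that this theorem also applies to RM, RM⁺ and PRM⁺.

Other work suggests caution. Heterogeneity can persist under Q-learning [8]. The iterates of RM⁺ and PRM⁺ can be unstable [9], and a related predictive method fails to converge in a variant of rock-paper-scissors [10]. On the other hand, the success of RM⁺ is often attributed to its ability to forget the past, as discussed in [11]. The results in [9]–[11] concern convergence and stability with one learner per role. They do not measure how far apart two learners facing identical payoffs can drift. We therefore ask: *how fast must heterogeneity vanish under the regret-matching algorithms, and must it vanish at all?*

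***Model.*** We use the population network games (PNGs) of [1]. Every population runs the same algorithm, and all agents of a population observe the same payoff vector. There is no sampling noise and no outside adversary.

***Approach & Contributions.*** Two agents of one population have the same regrets, apart from their initial values and their own earnings. The derivation in [1] replaces each agent's instantaneous regret by the population mean, which removes the difference in earnings. We show that this difference can dominate.

Under RM and RM⁺, the norm of the positive regret vector grows whenever that vector turns. We design games in which agents with large regrets use a separate set of actions and must keep switching among them. The switching regenerates their regrets quickly enough to keep them there.

Our results are as follows.

- For RM, the variance of average regrets is $O(1/t)$ in every PNG, under a mild condition on initialization. It is $\Omega(1/t)$ in a two-population zero-sum game with many actions.
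- For RM⁺, there is a two-population general-sum game with many actions in which half of each population earns a constant more than the other half in every round. The variance does not vanish.
- For PRM⁺, the variance does not vanish in a general-sum game with seven two-action populations and prescribed initial states.
- With one extra population, the RM and RM⁺ examples start from zero regrets and nearly identical first policies.

To our knowledge, these are the first such lower bounds for the three algorithms. Several ingredients have precedents. Monotonicity of the regret norm for RM⁺ is used in [12]. Cycles of length about $\sqrt t$ underlie the analysis of gradient descent in [13]. Extra players that install prescribed regrets appear in [14].

## II. Preliminaries

### A. Population Network Games

A PNG is a finite graph whose vertices are continuum populations with finite action sets. In round $t$, every agent of population $i$ faces the payoff vector

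$$u_i^t=\sum_{j\in V_i}A_{ij}\bar x_j^t,$$

where $V_i$ is the set of neighbours of $i$ and $\bar x_j^t$ is the mean policy of population $j$. We absorb the degree normalization of [1] into the matrices $A_{ij}$.

The game is *weighted zero-sum* if there are weights $w_i>0$ with $\sum_iw_i\,x_i\cdot u_i(x)=0$ for every policy profile $x$. A two-population game is *symmetric* if $A_{12}=A_{21}$. If its populations have the same initial distribution, they have the same distribution in every round.

### B. Regret Matching and Its Variants

An agent who plays $x^t$ has instantaneous regret $r^t=u^t-(x^t\cdot u^t)\mathbf 1$. Its cumulative regret is

$$R^t=R^0+\sum_{s\le t}r^s=R^0+\sum_{s\le t}u^s-G^t\mathbf 1,\qquad G^t=\sum_{s\le t}x^s\cdot u^s. \tag{1}$$

Thus $G^t$ is the agent's total earnings. Starting from $Q^0=[R^0]^+$, the three algorithms are as follows.

| Rule | Clipped regret $Q^t$ | $x^{t+1}$ is proportional to |
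|---|---|---|
| RM | $[R^t]^+$ | $Q^t$ |
| RM⁺ | $[Q^{t-1}+r^t]^+$ | $Q^t$ |
| PRM⁺ | $[Q^{t-1}+r^t]^+$ | $[Q^t+r^t]^+$ |

If the vector in the last column is zero, the agent repeats its previous policy.

An agent's initial state is a pair $(R^0,x^1)$. We call an initialization *admissible* if $R^0$ is bounded across agents and $x^1\cdot R^0\ge0$. This includes zero regrets with arbitrary first policies, as in Algorithm 1 of [1]. A *cohort* is a set of agents of positive mass with a common initial state.

Following [1], we measure heterogeneity by $\operatorname{Var}(R^t_a/t)$, the variance across a population of the average regret for action $a$. We also consider $\operatorname{Var}(Q_a^t/t)$. Unmarked norms are Euclidean.

Finally, let $o=(\frac13,\frac13,\frac13)$, and let $A$ be the rock-paper-scissors matrix:

$$Ap=(p_3-p_2,\;p_1-p_3,\;p_2-p_1).$$

## III. Bounding Heterogeneity in Population Network Games

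We first relate the growth of clipped regret to its motion, and then give the upper bounds. The proofs are in Appendix A.

**Lemma 1 (Turning Increases Regret).** *Under RM or RM⁺, in each round in which $Q^{t-1}$ is a nonnegative multiple of $x^t$,*

$$\|Q^t-Q^{t-1}\|^2\le\|Q^t\|^2-\|Q^{t-1}\|^2\le\sum_{a:\,Q_a^{t-1}+Q_a^t>0}(r_a^t)^2. \tag{2}$$

*Over $k$ consecutive such rounds,*

$$\|Q^{t+k}\|^2-\|Q^t\|^2\ge\frac{\|Q^{t+k}-Q^t\|^2}{k}. \tag{3}$$

**Theorem 1 (Upper Bounds).** *Fix a PNG and an admissible initialization. For every population and action $a$:*

1. *under each of the three rules, $\operatorname{Var}(Q_a^t/t)=O(1/t)$;*
2. *under RM, $\operatorname{Var}(R_a^t/t)=O(1/t)$;*
3. *under RM⁺ or PRM⁺, $\operatorname{Var}(R_a^t/t)=O(1)$, and it is $O(t^{-1/2})$ if the game is weighted zero-sum.*

Continuous-time RM [15] satisfies a stronger bound. There $\dot R=r$, so $\frac{d}{dt}\|[R]^+\|^2=2[R]^+\cdot r=0$. If every agent starts with a positive regret coordinate, the proof of part 2 gives $O(t^{-2})$, the order predicted in [1]. The RM lower bound below therefore cannot be seen in the continuous-time model.

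## IV. Lower Bounds in Zero-Sum and General-Sum Population Network Games

All initializations in this section are admissible. We call the two cohorts L and H, for low and high regret. Full proofs are in Appendix B.

### A. Regret Matching

**Definition 1 (Padded Rock-Paper-Scissors).** Let $0<\varepsilon\le\frac12$, and let $M,W$ be positive integers. Each action is a mixed strategy of rock-paper-scissors, and action $p$ earns $p\cdot Aq$ against action $q$. The actions are:

- the three pure strategies $e_1,e_2,e_3$;
- $2W$ copies of $o+\varepsilon(e_1-o)$;
- $W$ copies of $o-\varepsilon(e_1-o)$;
- $MW$ copies of $o$.

This is a symmetric zero-sum game. The added actions offer no new strategic possibilities.

**Theorem 2 (Polarization under RM).** *For every $\delta\in(0,1)$, there are a padded rock-paper-scissors game, a two-cohort initialization shared by both populations, and $\kappa>0$ with the following property. Under RM, for every $t\ge1$ and every action $a$,*

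$$\operatorname{Var}(R_a^t/t)\ge\kappa/t,$$

*and the cohorts' policies are at total variation distance at least $1-\delta$.*

***Proof Sketch.***

(1) **Cohort L drives a cycle.** It uses only the pure strategies. Its regret norm grows like $\sqrt t$, at a rate that we compute.

(2) **Cohort H turns faster.** It mostly uses the added actions. When its regret is close to the level at which it would abandon some of them, (3) shows that its regret grows proportionally faster than that of L. The comparison reduces to $4>3\sqrt2\ln(1+\sqrt2)$.

(3) **The losses of H are the gains of L.** Each population earns zero on average. The resulting gains keep L's regret for every added action negative. ∎

In a game of ties, initial regrets can trivially freeze different policies in place. Here both cohorts' regret norms tend to infinity, so the initial regrets become negligible. Learning itself creates the gap of order $\sqrt t$.

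### B. Regret Matching Plus

**Definition 2 (Cyclic Game with Outside Options).** The actions are $1,2,3$, together with $W$ copies each of two actions $+$ and $-$. Let $y\in\mathbb R^3$ list the opponent's probabilities of actions $1,2,3$. Both populations have payoffs

$$(u_1,u_2,u_3)=y+2Ay,\qquad u_\pm=\frac15\pm\frac{y_1-y_2}{50}.$$

**Theorem 3 (Permanent Payoff Gap under RM⁺).** *For every $\delta\in(0,1)$, there are a game as in Definition 2 and an initialization with two equal cohorts, shared by both populations, with the following property. Under RM⁺, in every round, L earns at least $1/30$ more than H, and their policies are at total variation distance at least $1-\delta$. Consequently, for every action $a$,*

$$\liminf_{t\to\infty}\operatorname{Var}(R_a^t/t)\ge1/3600.$$

*Moreover, $\max_a\operatorname{Var}(Q_a^t/t)=\Omega(1/t)$.*

***Proof Sketch.***

(1) **Cohort L profits from a cycle.** It earns about $1/4$ or more in each round, so it never tries an outside option.

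(2) **Cohort H has no reason to join.** Each cyclic action pays about $1/6$ on average, which is less than an outside option pays.

(3) **The outside options keep their weight.** They repeatedly overtake one another. By Lemma 1, H's clipped regret for them grows at least as a fixed fraction of L's regret norm. ∎

The two theorems use prescribed initial regrets, but these can be produced by play.

**Corollary 1 (Zero Initial Regrets).** *For every $\delta\in(0,1)$, the conclusions of Theorems 2 and 3 hold from round 2 onward for two populations of a three-population PNG in which all initial regrets are zero. The cohorts' first policies are within total variation distance $\delta$. For RM, the PNG is zero-sum.*

### C. Predictive Regret Matching Plus

PRM⁺ has exactly periodic orbits, which allow an example without duplicated actions.

**Theorem 4 (Permanent Payoff Gap under PRM⁺).** *There are a general-sum PNG with seven two-action populations and an initialization with the following property. Six populations are homogeneous, and the seventh consists of two equal cohorts. Under PRM⁺, the cohorts' average payoffs converge to $1/6$ and $0$. For both actions of that population,*

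$$\operatorname{Var}(R_a^t/t)\to\frac1{144},\qquad \operatorname{Var}(Q_a^t/t)\sim\frac1{48t}.$$

By part 3 of Theorem 1, the nonvanishing variance in Theorems 3 and 4 is impossible in weighted zero-sum games.

## V. Discussion

The $t^{-2}$ law does not extend to any of the three algorithms named in [1]. For RM the sharp replacement is $t^{-1}$, and this decay does not bring policies together, even in zero-sum games. For RM⁺ and PRM⁺, agents with identical opportunities can have different long-run payoffs. Our results do not concern the convergence theorem of [1] for softmax policies.

These are worst-case bounds in $t$, and we have not optimized the constants. The RM and RM⁺ examples use many duplicated actions, and we do not know how few actions suffice. The sharp order for RM⁺ and PRM⁺ within zero-sum games also remains open.

## Appendix A: Omitted Proofs in Section III

### A. Proof of Lemma 1

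We have $Q^{t-1}\cdot r^t=0$. On the support of $Q^{t-1}$, both rules give $Q_a^t\ge Q_a^{t-1}+r_a^t$. Hence $Q^{t-1}\cdot(Q^t-Q^{t-1})\ge0$, which is the first inequality in (2).

Both rules also give $Q_a^t\le|Q_a^{t-1}+r_a^t|$. Squaring and summing over the union of the two supports gives the second inequality. Summing the first inequality over rounds and applying Cauchy–Schwarz gives (3). ∎

### B. Proof of Theorem 1

Instantaneous regrets are uniformly bounded. For RM and RM⁺, (2) gives $\|Q^t\|^2=O(t)$, uniformly over agents. For PRM⁺ and $t\ge2$, the vector $[Q^{t-1}+r^{t-1}]^+$ is orthogonal to $r^t$ and within $O(1)$ of $Q^{t-1}$. Therefore

$$\|Q^t\|^2\le\|Q^{t-1}+r^t\|^2\le\|Q^{t-1}\|^2+O(1).$$

This proves part 1.

Let $D^t=\max_a\sum_{s\le t}u_a^s-G^t$. By (1), $D^t=\max_aR_a^t+O(1)$. The standard deviations of $D^t$ and $R_a^t$ within a population also differ by $O(1)$. Since $R^t\le Q^t$, we have $D^t\le O(\sqrt t)$.

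Under RM, we claim that $x^t\cdot R^{t-1}\ge0$ for all $t$. This holds at $t=1$ by admissibility. If it holds at $t$, then $x^t\cdot R^t\ge0$. The next policy either equals $x^t$ or is proportional to $[R^t]^+$, so the claim persists. Thus $\max_aR_a^t\ge0$ and $|D^t|=O(\sqrt t)$, proving part 2.

The bound $|D^t|=O(t)$ gives the first assertion of part 3. In a weighted zero-sum game, the weighted sum of mean earnings is zero. Each population's best fixed action does at least as well as its time-averaged mean policy. Applying the zero-sum identity to the time-averaged profile therefore gives $\sum_iw_i\mathbb E_i[D^t]\ge0$. Together with $D^t\le O(\sqrt t)$, this gives $\mathbb E_i|D^t|=O(\sqrt t)$. Hence $\mathbb E_i[(D^t)^2]=O(t^{3/2})$. ∎

## Appendix B: Omitted Proofs in Section IV

In the proofs of Theorems 2 and 3, each first policy is proportional to $Q^0$, so Lemma 1 applies in every round.

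### A. Proof of Theorem 2

**Parameters.** Let $\eta\in(0,\frac14)$ be a small absolute constant, fixed in Step 4. Define $M$, the mass $m$ of cohort L, and $K$ by

$$M=\lceil1/\eta\rceil,\qquad \frac{1-m}{m}=\frac{4\sqrt M}{\eta},\qquad K=\frac{6\sqrt M}{m}.$$

Next choose $\varepsilon$ small and put $W=\lceil\varepsilon^{-4}\rceil$. Finally choose $n_0$ large. Constants in $O(\cdot)$ depend only on $\eta$. The notation $o(1)$ refers to $n_0\to\infty$ with all other parameters fixed.

**Coordinates.** A policy induces a mixture of the three pure strategies. Let $p^L,p^H$ be the cohorts' mixtures, and let $\bar p=mp^L+(1-m)p^H$.

We use states in which the regret of cohort $i$ for action $p$ is $p\cdot U+c^i$, where

$$U_1+U_2+U_3=0,\qquad mc^L+(1-m)c^H=0.$$

One round adds $A\bar p$ to $U$ and subtracts $p^i\cdot A\bar p$ from $c^i$. Both constraints persist, because $\mathbf 1\cdot A\bar p=\bar p\cdot A\bar p=0$.

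Write $c^H=\varepsilon h$, and set

$$n=\|Q^L\|,\qquad N=\frac{\|Q^H\|}{\varepsilon\sqrt{2W}},\qquad Z=\Big([h+U_1]^+,\ \tfrac1{\sqrt2}[h-U_1]^+,\ \sqrt{\tfrac M2}\,[h]^+\Big).$$

Counting copies of actions gives

$$N^2=\|Z\|^2+\frac{\|[U+\varepsilon h\mathbf 1]^+\|^2}{2W\varepsilon^2}. \tag{4}$$

Also let $\phi(U)=[U]^+/\|[U]^+\|_1$.

**Step 1: The ratio $N/n$ separates the cohorts.** Suppose that $n>0$ and

$$1+\eta\le N/n\le2K. \tag{5}$$

If $h\le0$, then $c^H\le c^L$. This would give $Q^H\le Q^L$ and $N<n$. Thus $h>0$, and (4) gives $h\le N\sqrt{2/M}$. Both offsets $c^i$ are therefore $O(\varepsilon n)$, and

$$\|[U]^+\|\le n+\sqrt3\,|c^L|=(1+O(\varepsilon))n.$$

In particular, $N=\|Z\|+O(\varepsilon n)$.

Since the coordinates of $U$ sum to zero,

$$-\sqrt2\,\|[U]^+\|\le U_1\le\|[U]^+\|.$$

At $h=0$, the vector $Z$ would thus have norm at most $\|[U]^+\|$. As a function of $h$, it is $\sqrt M$-Lipschitz. Hence $(1+\eta)n\le(1+O(\varepsilon))n+\sqrt M\,h$. For small $\varepsilon$ we obtain

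$$h\ge\frac{\eta n}{2\sqrt M},\qquad c^L\le-2\varepsilon n<-\varepsilon|U_1|. \tag{6}$$

By (6), cohort L has negative regret for every added action. Cohort H gives the three pure actions total probability at most $O(n)/(MW\varepsilon h)=O(\varepsilon^3)$. Their policies are therefore at distance at least $1-\delta$ when $\varepsilon$ is small. Moreover,

$$\|[U]^+\|=(1+O(\varepsilon))n,\qquad p^L=\phi(U)+O(\varepsilon),\qquad A\bar p=mA\phi(U)+O(\varepsilon). \tag{7}$$

**Step 2: The limiting cycle.** Consider $\dot Y=A\phi(Y)$ on the curve $\sum_aY_a=0$, $\|[Y]^+\|=1$.

Starting at $(1,-1,0)$, the solution moves along a segment to $(1,0,-1)$ in time $1$. It then follows the arc

$$(Y_1,Y_2)=(\cos\alpha,\sin\alpha),\qquad \dot\alpha=\frac1{\cos\alpha+\sin\alpha},\qquad 0\le\alpha\le\frac\pi2.$$

The arc takes time $2$ and ends at $(0,1,-1)$, a cyclic shift of the starting point. The whole curve is therefore one orbit of period $9$. In particular,

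$$Y_1(1)=1,\quad Y_1(3)=0,\quad Y_1(5)=-\sqrt2,\quad Y_1(7)=0,\quad Y_1(9)=1. \tag{8}$$

On each segment, the positive coordinate is constant. Five periods contain fifteen arcs, so

$$\int_0^{45}\sum_{a:Y_a>0}\dot Y_a^2\,ds=15\int_0^{\pi/2}\frac{d\alpha}{\cos\alpha+\sin\alpha}=15\sqrt2\ln(1+\sqrt2)\in(18.6,18.7). \tag{9}$$

**Step 3: Growth of L over one block.** Suppose that at some round

$$n\ge n_0/2,\qquad 1+2\eta\le N/n\le K. \tag{10}$$

Consider the next $\lceil45n/m\rceil$ rounds. From now on, $n$ and $N$ denote values at the start of this block, and $\Delta$ denotes the change over the block.

By (2), both squared norms increase by a bounded amount per round. Both norms therefore change by a factor $1+o(1)$ during the block. Thus (5) holds throughout it.

By (7), $U/n$ follows an Euler scheme for $\dot Y=A\phi(Y)$, with step $m/n$ and error $O(\varepsilon)$ in the vector field. The map $\phi$ is Lipschitz where $\|[Y]^+\|\ge\frac12$. Gronwall's inequality gives a phase $s_0$ such that, after $j$ rounds of the block,

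$$U/n=Y(s_0+jm/n)+O(\varepsilon)+o(1). \tag{11}$$

Cohort L earns $O(\varepsilon)$ per round, by (7) and the antisymmetry of $A$. Its instantaneous regrets for the pure actions are thus $m\dot Y+O(\varepsilon)+o(1)$.

By (2), each increment of $\|Q^L\|^2$ lies between two sums of squared instantaneous regrets. The smaller is over coordinates positive both before and after the round. The larger is over coordinates positive at either time. Each $Y_a$ has only two zeros per period. Hence, after summation over the block and division by $mn$, both sums approach (9) as $n_0\to\infty$ and then $\varepsilon\to0$. The convergence is uniform in $s_0$. We may therefore arrange that

$$18\,mn\le\Delta(n^2)\le18.8\,mn. \tag{12}$$

**Step 4: The lower bound in (10) persists.** If $N/n>1+3\eta$, this follows because the ratio changes by a factor $1+o(1)$.

Suppose instead that $N/n\le1+3\eta$. Consider the rounds nearest to the five times in (8), taken modulo $9$. Up to errors $O(\varepsilon)+o(1)$, the norm of $Z/n$ lies in $[1,1+3\eta]$, and (11) gives:

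- when $Y_1=1$, we have $Z_1/n\ge1$;
- when $Y_1=-\sqrt2$, we have $Z_2/n\ge1$;
- when $Y_1=0$, both $Z_1/n$ and $Z_2/n$ are at most $h/n\le2\sqrt{2/M}$.

For small $\varepsilon$ and large $n_0$, the five values of $Z/n$ are therefore within $C\sqrt\eta$ of

$$e_1,\ e_3,\ e_2,\ e_3,\ e_1,$$

where $C$ is an absolute constant.

Consecutive vectors in this list have squared distance $2$, and each transition takes $2n/m+O(1)$ rounds. Apply (3) to $Q^H$, keeping only the added actions on its right-hand side. Each transition adds at least $(1-C'\sqrt\eta)mn$ to $N^2$, with $C'$ absolute.

A window of five periods contains at least nineteen complete transitions, and $N$ never decreases. Fix $\eta$ so that

$$19(1-C'\sqrt\eta)\ge18.9(1+3\eta)^2.$$

Then (12) gives $\Delta(N^2)\ge(N/n)^2\Delta(n^2)$. The ratio does not decrease over the block.

**Step 5: The upper bound in (10) persists.** Each added action pays at most $\varepsilon$ in absolute value. By Step 1, H earns at most $2\varepsilon$ in absolute value. By (2), one round increases $N^2$ by at most

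$$\frac{9(M+3)W\varepsilon^2+12}{2W\varepsilon^2}\le10M.$$

The block has at most $46n/m$ rounds. Thus $\Delta(N^2)\le460Mn/m\le K^2\Delta(n^2)$, as required.

**Step 6: Initialization and conclusion.** Start with $U=n_0(1,-1,0)$ and $h=n_0$. Then

$$n=(1+O(\varepsilon))n_0,\qquad N/n=\sqrt{4+M/2}+O(\varepsilon),$$

so (10) holds. By induction, (10) holds at every block boundary and (5) holds in every round.

Each block lasts at most $46n/m$ rounds and adds at least $18mn$ to $n^2$. Hence $\|Q^{L,t}\|^2=\Omega(t)$. By (6), the cohorts' regrets for every action differ by

$$c^H-c^L\ge2\varepsilon\|Q^{L,t}\|=\Omega(\sqrt t).$$

The variance of average regrets is $m(1-m)(c^H-c^L)^2/t^2$, which proves the theorem. ∎

### B. Proof of Theorem 3

**Step 1: The limiting cycle.** For nonzero $Y\in\mathbb R_+^3$, write $x=Y/\|Y\|_1$ and

$$f(Y)=\tfrac12x+Ax-\tfrac12\|x\|^2\mathbf 1.$$

Consider the reflected equation in which $\dot Y_a=f_a(Y)$, except that $\dot Y_a=0$ when $Y_a=0$ and $f_a(Y)<0$. It preserves $\|Y\|$, which we set to $1$.

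Equivalently, $Y=\Gamma\big(Y(0)+\int f(Y)\big)$, where $\Gamma$ acts on each coordinate by

$$(\Gamma v)(s)=v(s)+\max_{s'\le s}[-v(s')]^+.$$

The map $\Gamma$ is $2$-Lipschitz in the supremum norm, so Picard iteration gives existence and uniqueness. The RM⁺ recursion applies the same map to partial sums. Gronwall's inequality therefore controls the reflected Euler scheme on bounded time intervals.

Put $z=x-o$. Where no reflection occurs, direct calculation gives

$$\|Y\|_1\,\dot z=Az+\tfrac12(1+3\|z\|^2)z.$$

On the plane $\sum_az_a=0$, the matrix $A$ is $\sqrt3$ times a quarter turn. Thus both the polar angle of $z$ and $\ln\|z\|$ increase at rates bounded away from zero.

On the edge $x_3=0$, put $w=x_2-x_1$. Then $f_3=w-(1+w^2)/4$, so reflection occurs exactly when $w<2-\sqrt3$. There,

$$\dot x_2=\frac{(1+w/2)\|x\|^2}{\|Y\|_1}.$$

The polar angle again increases at a rate bounded away from zero. The other edges are symmetric.

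The open disc inscribed in the simplex is $\{\|x\|^2<\frac12\}$. Every solution with $z\ne0$ leaves this disc and never returns. As it continues to rotate, it passes through each edge midpoint. Indeed, that midpoint is the only point of the simplex outside the disc on its ray from $o$.

It follows that the solution through the midpoints is a periodic orbit $\mathcal C$, invariant under cyclic shifts. All solutions starting sufficiently near $\mathcal C$ join it within a uniformly bounded time. On $\mathcal C$:

- $\|x\|^2\ge\frac12$;
- the time average of $x$ is $o$;
- $x_1-x_2$ takes both signs and has isolated zeros.

**Step 2: Parameters and induction hypothesis.** Choose $P\ge1$ to be a multiple of the period, covering at least two periods. Take it large enough that solutions starting sufficiently near $\mathcal C$ have joined it by time $P$.

Choose $\sigma\le1/(196P)$ such that every time window of length $P$ on $\mathcal C$ contains two intervals of length $2\sigma$ on which $x_1-x_2$ has opposite signs and is uniformly bounded away from zero. Define, along $\mathcal C$,

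$$c_\sigma=\frac14\min_s\int_s^{s+\sigma}\Big(\frac{x_1-x_2}{50}\Big)^2\,ds'>0.$$

Next choose $\xi>0$ small, and choose $0<\eta\le\delta$ with $49P\eta^2\le c_\sigma$. Finally choose $W$, and then $n_0$, large. Constants in $O(1/W)$ may depend on the earlier choices.

Let $q,g\in\mathbb R_+^3$ be the clipped regrets of L and H for actions $1,2,3$. Let $h=(h_+,h_-)$ be H's clipped regrets for one copy of each outside option. Put

$$n=\|q\|,\qquad N^2=\frac{\|Q^H\|^2}{W}=\|h\|^2+\frac{\|g\|^2}{W}.$$

Our induction hypothesis is that L's clipped regrets for the outside options are zero, and

$$n\ge n_0,\qquad \operatorname{dist}(q/n,\mathcal C)\le\xi,\qquad N\ge\eta n,\qquad \|g\|_\infty\le5Pn. \tag{13}$$

It holds initially for

$$R^{L,0}=n_0(1,1,-1,0,\dots,0),\qquad R^{H,0}=R^{L,0}+\eta n_0\mathbf 1.$$

We show that it persists over a block of $T=\lceil Pn\rceil$ rounds. Below, $n$ denotes the value at the start of the block.

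**Step 3: Behaviour within the block.** Every instantaneous regret has absolute value at most $4$. Thus $\|g\|_\infty\le10Pn$ throughout the block. Since $N$ is nondecreasing, for large $W$ we also have

$$\|h\|\ge\eta n/2 \tag{14}$$

throughout. Hence H gives actions $1,2,3$ total probability $O(1/W)$.

As long as L avoids the outside options, we have $y=x^L/2+O(1/W)$. Its instantaneous regret for actions $1,2,3$ is then $f(q)+O(1/W)$.

By Step 1, $q/n$ stays within $O(1/W)+o(1)$ of the exact reflected solution with the same starting point. That solution stays within $O(\xi)$ of a solution on $\mathcal C$, and it lies on $\mathcal C$ at time $P$.

For our choices of parameters, L therefore earns at least $0.249$ in each round. The outside options pay between $0.189$ and $0.211$. By induction on rounds, L's clipped regrets for them remain zero. Cohort H earns between $0.188$ and $0.212$. This gives the claimed payoff gap and policy distance within the block.

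By (2),

$$0\le\Delta(n^2)\le48T\le49Pn. \tag{15}$$

The first two conditions in (13) therefore persist for large $W$ and $n_0$.

Each of the actions $1,2,3$ has average payoff $1/6$ on $\mathcal C$. Its average payoff over the block is consequently below $0.18$. The sum of H's instantaneous regrets for that action is therefore negative.

The final value of $g_a$ is the maximum of its initial value plus this sum, the suffix sums of the instantaneous regrets, and zero. It is at most $\max\{5Pn,4T\}=5Pn$. Thus the last condition in (13) persists.

**Step 4: The regret of H keeps pace.** By (15), it suffices to show that $\Delta(N^2)\ge49P\eta^2n$. Let $\gamma=u_+-u_-$. Throughout the block, $\gamma$ is within $O(\xi)+O(1/W)+o(1)$ of $(x_1-x_2)/50$ evaluated along $\mathcal C$.

*Case 1: both coordinates of $h$ are positive in $\lceil\sigma n\rceil+1$ consecutive states.* In each intervening round, $h_+-h_-$ changes by $\gamma$. The squared displacement of $h$ is thus at least $\gamma^2/2$. By (2),

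$$\Delta(N^2)\ge\tfrac12\sum\gamma^2\ge c_\sigma n\ge49P\eta^2n.$$

*Case 2: there is no such run.* Consider an interval of about $2\sigma n$ rounds on which $\gamma$ is positive and bounded away from zero.

After every round of this interval, $h_+>0$. To see this, suppose first that $h_+\ge h_-$ before the round. Then (14) gives $h_+\ge\eta n/3>4$, so it stays positive. Otherwise, H plays the copies of $-$ with probability at least $\frac12-O(1/W)$. Its instantaneous regret for $+$ is then at least $\gamma/2-O(1/W)>0$.

Some state in this interval must therefore have $h_-=0$. Likewise, some state in an interval of the opposite sign has $h_+=0$. Between them are two states in which $h$ lies on different axes, with both coordinates positive in all intervening states. These two states are at most $2\sigma n$ rounds apart. By (3) and (14),

$$\Delta(N^2)\ge\frac{2(\eta n/2)^2}{2\sigma n}=\frac{\eta^2n}{4\sigma}\ge49P\eta^2n.$$

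This completes the induction.

**Step 5: Variances.** The earnings gap after $t$ rounds is at least $t/30$. Equation (1) and the equal masses give the lower bound $1/3600$.

In every block, $q/n$ passes near $(1,1,0)/\sqrt2$ and $(0,1,1)/\sqrt2$, which are at distance $1$. Thus (3) gives $\Delta(n^2)\ge n/(2P)$, and so $\|q^t\|^2=\Omega(t)$. By (14), H has clipped regret $\Omega(\sqrt t)$ for at least one outside option, while L has zero. This proves the last assertion. ∎

### C. Proof of Corollary 1

In both constructions, the initial regrets have the form $v+c^i\mathbf 1$. The common vector $v$ has entries $n_0$ and $-n_0$ at two actions. Moreover, $|c^i|\le\delta n_0$, after decreasing $\varepsilon$ in the RM construction if necessary.

Give cohort $i$ zero regrets and a first policy supported on these two actions, with $x^1\cdot v=-c^i$. The two policies are within total variation distance $\delta$.

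Add a third population with actions *start* and *rest*, adjacent to both original populations. Against *start*, an original agent playing $a$ receives an additional payoff $b_a+B$, where $B>\|b\|_\infty$. Against *rest*, it receives no additional payoff. The third population receives the negatives of these payoffs, so the new edges are zero-sum.

Let the third population play *start* in round 1. Since *rest* strictly dominates *start*, both rules make it play *rest* in every later round.

Choose $b$ so that the original populations' total payoff vector in round 1 is $v+B\mathbf 1$. Then cohort $i$ has $R^1=v+c^i\mathbf 1$ and $Q^1=[R^1]^+$. Subsequent play reproduces the original construction, delayed by one round. ∎

### D. Proof of Theorem 4

**Step 1: Two periodic orbits.** For a two-action agent, write $u^t=(\beta^t/2,-\beta^t/2)$ and $z^t=x_1^t-x_2^t$. Then $r^t=\beta^t(x_2^t,-x_1^t)$, and the agent earns $z^t\beta^t/2$.

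The table gives two PRM⁺ trajectories. The *clock* starts from $Q^0=(0,8)$, and the *follower* starts from $Q^0=(0,2)$.

| Orbit | $t$ | $x^t$ | $\beta^t$ | $r^t$ | $Q^t$ | $[Q^t+r^t]^+$ |
|---|---|---|---|---|---|---|
| Clock | 1 | $(0,1)$ | 4 | $(4,0)$ | $(4,8)$ | $(8,8)$ |
| | 2 | $(\frac12,\frac12)$ | 6 | $(3,-3)$ | $(7,5)$ | $(10,2)$ |
| | 3 | $(\frac56,\frac16)$ | 6 | $(1,-5)$ | $(8,0)$ | $(9,0)$ |
| Follower | 1 | $(0,1)$ | 1 | $(1,0)$ | $(1,2)$ | $(2,2)$ |
| | 2 | $(\frac12,\frac12)$ | 2 | $(1,-1)$ | $(2,1)$ | $(3,0)$ |
| | 3 | $(1,0)$ | 2 | $(0,-2)$ | $(2,0)$ | $(2,0)$ |

In both cases, $(Q^3,x^4)$ is $(Q^0,x^1)$ with the actions exchanged. Extending the inputs by $\beta^{t+3}=-\beta^t$ gives orbits of period $6$.

**Step 2: A game that generates the inputs.** The clock's sequence $z^t$ and its next two time shifts begin with

$$(-1,0,\tfrac23),\qquad(0,\tfrac23,1),\qquad(\tfrac23,1,0).$$

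Their determinant is $19/27\ne0$. They therefore span all sequences satisfying $v^{t+3}=-v^t$.

Place six homogeneous populations on the complete bipartite graph $K_{3,3}$. On each side, initialize one population at each of these three phases. That is, use the clock's $(Q^j,x^{j+1})$ as the initial state, for $j=0,1,2$.

The edge matrix

$$\frac k2\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$$

adds $k$ times the neighbour's $z^t$ to a population's $\beta^t$. By the spanning property, we can choose these coefficients so that each population receives its required shift of the clock input. Induction on $t$ shows that all six follow their prescribed orbits.

Join a seventh population to one side of the graph, with coefficients that give it the follower input

$$1,\ 2,\ 2,\ -1,\ -2,\ -2,\ \dots$$

The clock populations receive zero payoff on these new edges.

**Step 3: The two cohorts.** Start cohort L on the follower orbit. Its clipped regrets are bounded, and it earns $1/2$ every three rounds.

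Start cohort H with $R^0=(s_0,s_0)$ and the uniform policy, where $s_0$ is large. Write $S^t=Q_1^t+Q_2^t$ and $d^t=Q_1^t-Q_2^t$. As long as no clipping occurs, $d^t$ is the bounded periodic sequence of partial sums of $\beta^t$. Also,

$$S^t=S^{t-1}-z^t\beta^t,\qquad z^t=\frac{d^{t-1}+\beta^{t-1}}{S^{t-1}+O(1)}\quad(t\ge2).$$

For $t\equiv1,\dots,6\pmod6$, the numerators are $-2,2,5,7,3,0$. Their inner product with $(1,2,2,-1,-2,-2)$ is $-1$. Over any six consecutive rounds after the first, $S$ therefore increases by

$$\frac1S+O(S^{-2}).$$

For large $s_0$ this is positive, so by induction clipping never occurs. Each period increases $S^2$ by $2+O(1/S)$, which gives $(S^t)^2\sim t/3$.

Cohort H's total earnings are $-(S^t-S^0)/2=O(\sqrt t)$. The cohorts' average payoffs thus converge to $1/6$ and $0$. By (1),

$$\operatorname{Var}(R_a^t/t)\to\tfrac14\big(\tfrac16\big)^2=\tfrac1{144}.$$

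Their clipped regrets differ by $S^t/2+O(1)$ in each coordinate. Hence $\operatorname{Var}(Q_a^t/t)\sim1/(48t)$. ∎
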